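\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dtv}{d_{\mathrm{TV}}}
\newcommand{\dd}{\,{\rm d}}
\newcommand{\ii}{{\rm i}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cP}{\mathcal{P}}

\makeatletter
\def\blfootnote{\xdef\@thefnmark{}\@footnotetext}
\makeatother

\title{The resolution of the Stein goodness-of-fit test\\ for the Zeta distribution}
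\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\blfootnote{{\em MSC 2020 subject classifications.} Primary 62G10 Secondary 62G20, 42A82}
\blfootnote{{\em Key words and phrases.} Goodness-of-fit; Zeta distribution; probability generating function; separation radius; spectral gap; Tur\'an's extremal problem}

\begin{abstract}
We ask how much of a probability mass function the Stein test of Ebner and Hlubinka for the Zeta family checks at sample size $n$. Asymptotically it checks the first $L=\log n/(2\pi)$ cells, whatever the exponent $s$ and the tuning parameter. Near the cell $xL$, $x>1$, the likelihood ratios that escape detection are exactly the nonnegative sequences with mean one and spectral gap $\pi^{-1}\arcsin(1/x)$. As a consequence, the largest undetected inflation of a cell is the reciprocal of Tur\'an's extremal constant. We also show that the separation radius in total variation is asymptotic to an explicit constant times $(\log n)^{1-s}$, and that the least favourable alternatives are heaped on multiples of $2,3,4,\ldots$ in successive ranges. The constant comes from a sharp mean square inequality for sequences with a spectral gap. The same proof gives the exact asymptotic modulus of continuity for inverting a generating function at any regularly varying law with full support and exponent $s>1$.
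\end{abstract}

\section{Introduction}\label{sec:Intro}
This paper concerns the power of a goodness-of-fit test for the Zeta family
\[
p_s(k)=\frac{k^{-s}}{\zeta(s)},\qquad k\in\N,\ s>1,
\]
the standard model for counts with a power tail. \citet{EH:2025} test this model by applying the generator of a birth--death process to the functions $k\mapsto t^k$, $t\in[0,1]$, and they prove consistency against fixed alternatives. In their simulations the test is strong against zigzag alternatives, which alternately raise and lower the probabilities, and weak against changes in the tail. They suggest trying other weights. This leads to the following question: if $n$ observations do not suffice for the test to reject a law, what does that tell us about the law?

To state the question precisely, let $X_1,\ldots,X_n$ be independent with probability mass function (pmf) $q$ on $\N$. Put $\mu_\sigma(1)=0$ and $\mu_\sigma(k)=(k/(k-1))^\sigma$ for $k\ge2$, and define
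\[
h_\sigma(k,t)=(1-t)\big(\mu_\sigma(k)t^{k-1}-t^k\big),\qquad
Z_n(t;\sigma)=\frac1{\sqrt n}\sum_{i=1}^nh_\sigma(X_i,t),\qquad
T_n=\int_0^1Z_n(t;\widehat s_n)^2w(t)\dd t.
\]
Here $\widehat s_n$ is the maximum likelihood estimator. It solves $\ell(\widehat s_n)=n^{-1}\sum_i\log X_i$, where $\ell=-\zeta'/\zeta$. If all observations equal $1$, we put $\widehat s_n=\infty$ and $T_n=0$ and do not reject. The weight $w$ is any integrable function with $w(t)\ge c(1-t)^\beta$ for some $c>0$ and $\beta\ge0$. The parametric bootstrap test rejects if $T_n>c_n(\widehat s_n)$, where $c_n(\sigma)$ is the $(1-\alpha)$-quantile of $T_n$ under $p_\sigma$. We write $\Pi_n(q)$ for its rejection probability.

Fix $s>1$ and $0<\alpha<\gamma<1$. We study the set of undetected laws
\[
\cB_n=\big\{q:\ q(1)=p_s(1),\ \Pi_n(q)\le\gamma\big\}.
\]
The first condition only labels the laws, since every pmf with $0<q(1)<1$ satisfies it for exactly one $s$. We impose no moment, tail or shape condition on $q$.

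Other tests for the Zeta family are due to \citet{M:2009} and \citet{BEK:2026}. The latter paper also uses generating functions, and its theory covers the null limit and fixed alternatives. In general, an omnibus test has appreciable local power in only finitely many directions \citep{J:2000}. \citet{E:2019} characterizes uniform consistency for Cram\'er--von Mises, chi-squared and related tests. For kernel Stein discrepancies, \citet{GM:2017} show that escaping mass may go unnoticed, and \citet{HSB:2024} obtain separation rates over smoothness classes. On the analytic side, logarithmic stability of real Laplace inversion is a classical theme of Tauberian remainder theory \citep[Chapter VII]{K:2004}, and \citet{BEK:1999} study power series with bounded coefficients that are small on $[0,1]$. The closest work in method is that of \citet{MS:2013} and \citet{PSW:2017} on population recovery, from which we take the idea of treating a statistical inversion problem as an extremal problem for bounded analytic functions. We know of no earlier separation rate for $T_n$, and of no exact constant for inverting a generating function on $[0,1]$ in total variation.

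Our answer is expressed through sequences with a spectral gap. For $g\in\ell^1(\Z)$ write $\widehat g(\xi)=\sum_jg_je^{-2\pi\ii j\xi}$, $\xi\in\R/\Z$. For $0<\nu\le1/2$, let $\cS(\nu)$ be the set of $g$ for which $\widehat g$ is infinitely differentiable with support in $(-\nu,\nu)$. Let $\cG(\nu)$ be the set of bounded sequences $\rho:\Z\to[0,\infty)$ such that
\begin{equation}\label{eq:gap}
\sum_{j\in\Z}g_j(\rho_j-1)=0\qquad\text{for all }g\in\cS(\nu).
\end{equation}
For example, the comb $\rho_j=m\mathbf 1\{m\mid j\}$ lies in $\cG(1/m)$. Tur\'an's constant is
\[
A(\nu)=\sup\Big\{g_0:\ g\ge0,\ \sum_jg_j=1,\ \widehat g=0\text{ outside }[-\nu,\nu]\Big\},\qquad0<\nu<1/2.
\]
\citet{S:1972} proved $A(1/m)=1/m$. For the remaining values see \citet{GoM:2004}, \citet{I:2006} and the survey \citet{R:2009}. Finally, put
\[
L=\frac{\log n}{2\pi},\qquad\nu(x)=\frac1\pi\arcsin\frac1x\quad(x>1).
\]

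\begin{theorem}\label{thm:local}
\begin{enumerate}
\item[(a)] For every $x<1$ there is $c>0$ such that
\[
\sup_{q\in\cB_n}\ \max_{k\le xL}\Big|\frac{q(k)}{p_s(k)}-1\Big|=O(n^{-c}).
\]
\item[(b)] Let $k_n\in\N$ with $k_n/L\to x\in(1,\infty)$. If $q_n\in\cB_n$, then the profiles
\[
j\mapsto\frac{q_n(k_n+j)}{p_s(k_n+j)}
\]
are bounded for each $j$, and all their pointwise limit points lie in $\cG(\nu(x))$. Conversely, every element of $\cG(\nu(x))$ is the limit of the profiles of pmfs $q_n$ with $q_n(1)=p_s(1)$ and $\Pi_n(q_n)\to\alpha$.
\item[(c)] For $k_n$ as in (b),
\[
\inf_{q\in\cB_n}\frac{q(k_n)}{p_s(k_n)}\longrightarrow0,\qquad
\sup_{q\in\cB_n}\frac{q(k_n)}{p_s(k_n)}\longrightarrow\frac1{A(\nu(x))}.
\]
\end{enumerate}
\end{theorem}

Thus a cell just beyond $L$ can be nearly emptied, or doubled, while the power tends to the level. At $k\sim L/\sin(\pi/m)$, $m\ge3$, the largest undetected factor is $m$. The first pattern to become invisible is the zigzag, whose frequency is $1/2$.

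The second theorem measures the total mass that can be moved. Write $\dtv(q,p)=\frac12\sum_k|q(k)-p(k)|$.

\begin{theorem}\label{thm:radius}
As $n\to\infty$,
\[
\sup_{q\in\cB_n}\ \inf_{\sigma>1}\dtv(q,p_\sigma)\ \sim\ \frac{\kappa(s)}{(s-1)\zeta(s)}\Big(\frac{2\pi}{\log n}\Big)^{s-1},
\qquad\text{where}\quad
\kappa(s)=\sum_{m=2}^\infty\frac{\sin^{s-1}(\pi/m)}{m(m-1)}.
\]
\end{theorem}

For $s=2$ the right side is approximately $3.02/\log n$. The constant does not depend on $w$, $\alpha$ or $\gamma$. The supremum is approached by laws that resemble rounded data: between $L/\sin(\pi/m)$ and $L/\sin(\pi/(m+1))$, almost all their mass sits on multiples of $m$.

Section~\ref{sec:gap} solves two extremal problems on $\cG(\nu)$. Section~\ref{sec:Asy} proves both theorems and a version of Theorem~\ref{thm:radius} for regularly varying laws. Section~\ref{sec:out} shows that other test functions give a polynomial rate with the same generator, and lists open questions.

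\section{Sequences with a spectral gap}\label{sec:gap}
Sequences in $\cS(\nu)$ decrease faster than any power. Squaring a real element of $\cS(\nu/2)$ and normalizing, we find a nonnegative $g\in\cS(\nu)$ with $\sum_jg_j=1$ and $g_0>0$. Applying \eqref{eq:gap} to its translates shows that all $\rho\in\cG(\nu)$ are bounded by $1/g_0$. A nonnegative $Q$-periodic sequence lies in $\cG(\nu)$ if and only if
\begin{equation}\label{eq:per}
\sum_{j=1}^Q(\rho_j-1)e^{-2\pi\ii jl/Q}=0\qquad\text{for all integers }|l|<\nu Q.
\end{equation}

Let $\cP(\nu)$ be the convex set of periodic sequences that lie in $\cG(\nu')$ for some $\nu'\in(\nu,1/2]$. The passage to finite linear programs in the next proof follows \citet{GoM:2004}.

\begin{lemma}\label{lem:turan}
Let $0<\nu<1/2$. Then $\cP(\nu)$ is dense in $\cG(\nu)$ for pointwise convergence, and $\sup_{\rho\in\cG(\nu)}\rho_0=1/A(\nu)$.
\end{lemma}

\begin{proof}
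Closed arcs are sets of spectral synthesis \citep[Section 7.2]{Ru:1962}: if $g\in\ell^1(\Z)$ and $\widehat g$ vanishes on a closed arc, then $g$ is an $\ell^1$-limit of sequences whose transforms vanish near that arc. After mollifying these transforms, we see that \eqref{eq:gap} holds for every $g\in\ell^1(\Z)$ with $\widehat g=0$ outside $[-\nu,\nu]$. If also $g\ge0$ and $\sum_jg_j=1$, then $\rho_0g_0\le1$. Hence $\rho_0\le1/A(\nu)$ on $\cG(\nu)$.

Let $f$ be a finitely supported real sequence and $v=\sup_{\rho\in\cP(\nu)}\sum_jf_j\rho_j$. For large $Q$, identify $\Z/Q\Z$ with the integers in $(-Q/2,Q/2]$. Let $\mathcal T_Q$ be the space of real trigonometric polynomials of degree at most $\lfloor\nu Q\rfloor$ on this group. Every $\rho\ge0$ with $\rho-1\perp\mathcal T_Q$ belongs to $\cP(\nu)$. Linear programming duality therefore gives $g^Q\in\mathcal T_Q$ such that, over one period, $g^Q\ge f$ and $\sum_jg_j^Q\le v$.

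The $\ell^1$-norms of the $g^Q$ over one period are bounded. A subsequence thus converges pointwise to some $g\in\ell^1(\Z)$ with $g\ge f$, and Fatou's lemma gives $\sum_jg_j\le v$. If $\widehat\varphi$ is smooth and vanishes on $[-\nu,\nu]$, then $\sum_{j\in\Z}g^Q_j\varphi_j=0$. By dominated convergence $\sum_jg_j\varphi_j=0$, so $\widehat g=0$ outside $[-\nu,\nu]$. For every $\rho\in\cG(\nu)$ we conclude that
\[
\sum_jf_j\rho_j\le\sum_jg_j\rho_j=\sum_jg_j\le v.
\]
The Hahn--Banach theorem in $\R^\Z$ now gives the density. For $f=\mathbf 1_{\{0\}}$ we have $g\ge0$ and $g_0\ge1$, so that $A(\nu)\ge1/v$. This is the reverse inequality.
\end{proof}

The largest value of a sequence in $\cG(\nu)$ thus depends on $\nu$ through Tur\'an's constant. In contrast, the largest mean square is the integer $\lfloor1/\nu\rfloor$, attained by a comb. This strengthens the known fact that the support cannot have gaps longer than $1/\nu$, see for instance \citet[Section 2]{TZ:2026}. The proof uses the classical correspondence between finitely supported measures on the circle and finite Blaschke products \citep{C:1972}.

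\begin{lemma}\label{lem:square}
Let $m\ge2$ be an integer and $1/(m+1)<\nu\le1/2$. There is $K=K(\nu,m)$ such that for all $\rho\in\cG(\nu)$ and $Q\in\N$,
\[
\frac1Q\sum_{j=1}^Q\rho_j^2\le m+\frac KQ,\qquad
\frac1Q\sum_{j=1}^Q(1-\rho_j)_+\le1-\frac1m+\frac KQ.
\]
If $\rho$ is $Q$-periodic, both inequalities hold with $K=0$.
\end{lemma}

\begin{proof}
Suppose first that $\rho$ is $Q$-periodic. Put $\omega_j=e^{2\pi\ii j/Q}$, $v_j=\rho_j/Q$ and $r=\lceil\nu Q\rceil$. Then $\sum_{j=1}^Qv_j=1$ and $(m+1)r>Q$. Define
\[
H(z)=\sum_{j=1}^Qv_j\frac{\omega_j+z}{\omega_j-z},\qquad\Theta=\frac{H-1}{H+1}.
\]
The real part of $H$ is positive in the unit disc and vanishes on the circle away from the poles. So $\Theta$ is a finite Blaschke product, and by \eqref{eq:per} it vanishes at $0$ to order at least $r$. If $v_j>0$, expansion at the pole gives $\Theta(\omega_j)=1$ and $\omega_j\Theta'(\omega_j)=1/v_j$.

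It follows that
\[
U(z)=z^{-Q}\,\Theta(z)^{m+1}
\]
is again a finite Blaschke product, with $U(0)=0$. Because $\omega_j^Q=1$, we have
\[
U(\omega_j)=1,\qquad\omega_jU'(\omega_j)=\frac{m+1}{v_j}-Q=\frac{m+1-\rho_j}{v_j}\qquad\text{whenever }v_j>0.
\]
All solutions $\omega$ of $U(\omega)=1$ lie on the circle and satisfy $\omega U'(\omega)>0$. The rational function $1/(z(U(z)-1))$ is $O(z^{-2})$ at infinity and has residue $-1$ at $0$. Hence $\sum_{U(\omega)=1}1/(\omega U'(\omega))=1$. Keeping only the points $\omega_j$ with $v_j>0$ and using Jensen's inequality, we obtain
\[
1\ge\sum_{j=1}^Q\frac{v_j}{m+1-\rho_j}\ge\frac1{m+1-\sum_jv_j\rho_j},
\]
with positive denominators. Thus $Q^{-1}\sum_j\rho_j^2\le m$. For the second inequality, note that $(1-y)_+\le(1-y/m)^2$ for $y\ge0$, because $m\ge2$. The average of $(1-\rho_j/m)^2$ is at most $1-2/m+1/m$.

For general $\rho$, choose $\varepsilon>0$ with $\nu-\varepsilon>1/(m+1)$, and a nonnegative $g\in\cS(\varepsilon)$ with $\sum_jg_j=1$ and $g_0>0$. Put
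\[
\psi=g*\mathbf 1_{\{1,\ldots,Q\}},\qquad\rho'_j=\sum_{l\in\Z}\psi_{j+lQ}\,\rho_{j+lQ}.
\]
We have $\sum_l\psi_{j+lQ}=1$, and $(\psi_je^{-2\pi\ii jl/Q})_j\in\cS(\nu)$ for $|l|<(\nu-\varepsilon)Q$. By \eqref{eq:gap} and \eqref{eq:per}, $\rho'$ is a $Q$-periodic element of $\cG(\nu-\varepsilon)$. Both $\rho$ and $\rho'$ are bounded by $1/g_0$, and
\[
\sum_{j=1}^Q|\rho'_j-\rho_j|\le\frac1{g_0}\sum_{j\notin\{1,\ldots,Q\}}\psi_j\le\frac1{g_0}\sum_j|j|g_j.
\]
The claim follows from the periodic case.
\end{proof}

\section{Asymptotics}\label{sec:Asy}
In this section $K$ and $c$ denote positive constants that may change from line to line. They may depend on $s,w,\alpha,\gamma$ and on other fixed parameters, but not on $n$ or $q$. Estimates are asserted for all sufficiently large $n$.

For a summable sequence $d$ on $\N$ put
\[
G_d(z)=\sum_{k\ge1}d(k)z^k,\qquad
J_{\sigma,d}(z)=\sum_{k\ge1}\Big[\Big(1+\frac1k\Big)^\sigma d(k+1)-d(k)\Big]z^k,
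\]
and write $G_\sigma=G_{p_\sigma}$. Then $\sum_kd(k)h_\sigma(k,t)=(1-t)J_{\sigma,d}(t)$ and $J_{\sigma,p_\sigma}=0$. Frullani's formula $\log k=\int_0^1(1-t^{k-1})/\log(1/t)\dd t$ gives
\begin{equation}\label{eq:frullani}
\sum_kd(k)\log k=-\int_0^1\frac{G_d(t)}{t\log(1/t)}\dd t
\qquad\text{if }\sum_kd(k)=0\text{ and }\sum_k|d(k)|\log k<\infty.
\end{equation}
Let $W_l$ be a product of $l$ independent uniform variables on $(0,1)$, with $W_0=1$, so that $\E W_l^y=(1+y)^{-l}$. We also use the bound $\sum_{l\ge0}|\binom\sigma l|\le2^{\lceil\sigma\rceil}$. It holds because the sum equals $2$ for $\sigma\in(0,1]$ and is submultiplicative in $\sigma$.

\subsection{Bootstrap critical values}
We need one result of \citet[Theorem 2.2 and Section 2.3]{EH:2025}. If $\sigma_n\to s$, then under $p_{\sigma_n}$ the statistic $T_n$ converges in distribution. The limit does not depend on the sequence $(\sigma_n)$, and its distribution function is continuous and strictly increasing on $[0,\infty)$. With $c_\infty$ denoting its $(1-\alpha)$-quantile, it follows that
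\begin{equation}\label{eq:quantile}
c_n(\sigma_n)\to c_\infty\qquad\text{whenever }\sigma_n\to s.
\end{equation}
Since $q$ may have arbitrarily heavy tails, we also need a bound that is uniform down to $\sigma=1$.

\begin{lemma}\label{lem:crit}
For every $S>1$ we have $\limsup_{n\to\infty}\sup_{1<\sigma\le S}c_n(\sigma)<\infty$.
\end{lemma}

\begin{proof}
For $\sigma\le S+1$, the function $h_\sigma(k,t)$ and its first two derivatives in $\sigma$ are uniformly bounded. Hence, on $\{\widehat s_n\le S+1\}$,
\[
T_n^{1/2}\le\|Z_n(\cdot;\sigma)\|_{L^2_w}+K\sqrt n\,|\widehat s_n-\sigma|.
\]
Under $p_\sigma$ the first term has second moment at most $K$.

The Fisher information $I=(\log\zeta)''$ is a Dirichlet series with nonnegative coefficients, so it is decreasing. If $\sigma'\in(1,S+1]$ lies between $\sigma$ and $\widehat s_n$, concavity of the log-likelihood gives $\prod_ip_{\sigma'}(X_i)\ge\prod_ip_\sigma(X_i)$. By Markov's inequality this event has probability at most
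\[
\Big(\sum_k\sqrt{p_\sigma(k)p_{\sigma'}(k)}\Big)^n=\bigg(\frac{\zeta((\sigma+\sigma')/2)}{\sqrt{\zeta(\sigma)\zeta(\sigma')}}\bigg)^n\le\exp\big(-nI(S+1)(\sigma-\sigma')^2/8\big).
\]
So $\sqrt n|\widehat s_n-\sigma|$ is asymptotically tight, uniformly in $\sigma\in(1,S]$. The same then holds for $T_n$.
\end{proof}

\subsection{Inversion of the Stein operator}
The Stein identity determines a pmf up to a constant factor, and it is insensitive to mass that is very far out. The next proposition inverts the identity quantitatively and uses the likelihood equation to determine the factor.

\begin{proposition}\label{prop:pgf}
Let $b=(\beta+5)/2$. For every $q\in\cB_n$ there are $a>0$ and $\sigma>1$ with
\begin{equation}\label{eq:asigma}
|a-1|+|\sigma-s|\le Kn^{-c}
\end{equation}
such that $d=q-ap_\sigma$ satisfies, for every $\eta\in(0,1)$,
\begin{equation}\label{eq:small}
(1-t)^b|G_d(t)|\le K_\eta\,e^{-\pi(1-\eta)L},\qquad0\le t<1.
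\end{equation}
\end{proposition}

\begin{proof}
Let $\widehat p$ be the empirical pmf. The test accepts with probability at least $1-\gamma$, and $\E\sum_k(\widehat p(k)-q(k))^2\le1/n$. Hence there is an accepted sample with
\begin{equation}\label{eq:emp}
\sup_k|\widehat p(k)-q(k)|\le Kn^{-1/2}.
\end{equation}
Fix such a sample, and put $\sigma=\widehat s_n$, $a=\widehat p(1)\zeta(\sigma)$ and $J=J_{\sigma,\widehat p}$. Since $\ell(\sigma)\ge(1-\widehat p(1))\log2\ge c$, we have $\sigma\le S$ for a constant $S$. Lemma~\ref{lem:crit} gives
\begin{equation}\label{eq:L2}
\int_0^1(1-t)^{\beta+2}J(t)^2\dd t\le K/n.
\end{equation}

\emph{Step 1: a pointwise bound.} Fix $t<1$ and let $f(v)=J(t+v(1-t)/2)$ for $v\in[0,1]$. Since $|J|\le2^S+1$ on the unit disc, Cauchy's estimates give $|f^{(N)}|\le K_N$ for every $N$. By \eqref{eq:L2}, $\|f\|_2^2\le K(1-t)^{-\beta-3}/n$. Polynomials $P$ of degree less than $N$ satisfy $|P(0)|\le K_N\delta^{-1/2}\|P\|_{L^2[0,\delta]}$. Applying this to the Taylor polynomial of $f$ gives
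\[
|f(0)|\le K_N(\delta^{-1/2}\|f\|_2+\delta^N),\qquad0<\delta\le1.
\]
With $\delta=n^{-\eta}$ and $N\ge1/(2\eta)$ we obtain
\[
|J(t)|\le K_\eta(1-t)^{-(\beta+3)/2}n^{-(1-\eta)/2}.
\]

\emph{Step 2: inversion.} The coefficients $J_k$ of $J$ satisfy $k^\sigma J_k=(k+1)^\sigma\widehat p(k+1)-k^\sigma\widehat p(k)$. Summation gives
\begin{equation}\label{eq:invert}
\widehat p(j)-ap_\sigma(j)=\sum_{k<j}(k/j)^\sigma J_k.
\end{equation}
For $k,i\ge1$ the binomial series gives
\[
\Big(\frac k{k+i}\Big)^\sigma=\sum_{l\ge0}(-1)^l\binom\sigma l\Big(\frac i{k+i}\Big)^l=\sum_{l\ge0}(-1)^l\binom\sigma l\E W_l^{k/i}.
\]
Putting $j=k+i$ in \eqref{eq:invert}, we get the absolutely convergent representation
\[
G_{\widehat p}(t)-aG_\sigma(t)=\sum_{i\ge1}t^i\sum_{l\ge0}(-1)^l\binom\sigma l\,\E J\big(tW_l^{1/i}\big).
\]
The right side is at most $Kt(1-t)^{-1}\max_{[0,t]}|J|$ in modulus, so
\begin{equation}\label{eq:pgfhat}
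|G_{\widehat p}(t)-aG_\sigma(t)|\le K_\eta\,t(1-t)^{-b}n^{-(1-\eta)/2}.
\end{equation}
Together with \eqref{eq:emp} and $n^{-1/2}=e^{-\pi L}$, this proves \eqref{eq:small}.

\emph{Step 3: the factor $a$.} Let $t_n=1-n^{-1/(8b)}$. For $\eta=1/2$ the right side of \eqref{eq:pgfhat} is at most $Ktn^{-1/8}$ on $[0,t_n]$. In particular,
\begin{equation}\label{eq:mass}
\widehat p(1)\sum_jj^{-\sigma}t_n^j=aG_\sigma(t_n)\le1+Kn^{-1/8}.
\end{equation}
This forces $\sigma\ge s_1:=(1+s)/2$, since otherwise the left side would be at least $\zeta(s_1)/\zeta(s)-o(1)$. Put $\vartheta=\min\{1,(s_1-1)/2\}$. From $1-t^j\le(j(1-t))^\vartheta$ we get $1-G_\sigma(t)\le K(1-t)^\vartheta$. Now \eqref{eq:mass} yields $a\le1+Kn^{-c}$.

For the lower bound on $a$, apply \eqref{eq:frullani} to $p_\sigma-\widehat p$. The left side vanishes by the likelihood equation. We have
\[
G_\sigma-G_{\widehat p}\ge(1-a)G_\sigma-Ktn^{-1/8}\ \text{ on }[0,t_n],\qquad
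G_\sigma-G_{\widehat p}\ge G_\sigma-1\ge-K(1-t)^\vartheta\ \text{ on }[t_n,1].
\]
Therefore
\[
0\ge(1-a)\int_0^{t_n}\frac{G_\sigma(t)}{t\log(1/t)}\dd t-Kn^{-1/8}\log n-K(1-t_n)^\vartheta.
\]
The integral is bounded away from zero, because $G_\sigma(t)\ge t/\zeta(s_1)$. Hence $1-a\le Kn^{-c}$. Finally $\zeta(\sigma)=a/\widehat p(1)=\zeta(s)+O(n^{-c})$, which gives \eqref{eq:asigma}.
\end{proof}

\subsection{Detectable alternatives}\label{subsec:upper}

\begin{proof}[Proof of Theorem~\ref{thm:local}(a) and of the first half of (b)]
Take $q\in\cB_n$ and let $d$ be as in Proposition~\ref{prop:pgf}. The map $z\mapsto(1+\sqrt z)/(1-\sqrt z)$, with $\operatorname{Im}\sqrt z>0$, sends the unit disc slit along $[0,1)$ onto the first quadrant. The two sides of the slit go to the positive real axis. The harmonic measure of the slit at $z=e^{-y+2\pi\ii\xi}$ is therefore
\[
\omega(z)=1-\frac2\pi\arg\frac{1+\sqrt z}{1-\sqrt z}=\frac2\pi\arctan\frac{\sinh(y/2)}{|\sin\pi\xi|}.
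\]
The function $(1-z)^bG_d(z)$ is bounded by $K$ in the disc and satisfies \eqref{eq:small} on the slit. The maximum principle for the logarithm of its modulus (the two-constants theorem) gives
\[
|1-z|^b|G_d(z)|\le K_\eta\,e^{-\pi(1-\eta)L\omega(z)}.
\]

Let $0<\nu'\le1/2$ and $x'>0$ satisfy $x'\sin\pi\nu'<1$, and choose $\eta$ with $x'\sin\pi\nu'<(1-\eta)^2$. For small $y$ and $|\xi|\le\nu'$ we have $\pi\omega(z)\ge(1-\eta)y/\sin\pi\nu'$ and $|1-z|\ge y/2$. So there are $c,y_0>0$ with
\begin{equation}\label{eq:arc}
|z^{-k}G_d(z)|\le Ky^{-b}e^{-cyL}\qquad\text{for }0<y\le y_0,\ |\xi|\le\nu',\ k\le x'L.
\end{equation}
For (a), take $\nu'=1/2$, $x'=x$ and $y=y_0$. Cauchy's formula gives $|d(k)|\le Kn^{-c}$ for $k\le xL$. The assertion follows from \eqref{eq:asigma} and $p_s(k)\ge cL^{-s}$.

Now let $q_n\in\cB_n$, with associated sequences $d_n$, and let $k_n/L\to x\in(0,\infty)$. Let $\widehat g$ be smooth with support in $[-\nu',\nu']$, where $x\sin\pi\nu'<1$. With $d_n(k)=0$ for $k\le0$,
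\[
\sum_{j\in\Z}g_je^{-yj}d_n(k_n+j)=\int_{-\nu'}^{\nu'}\widehat g(\xi)\,z^{-k_n}G_{d_n}(z)\dd\xi.
\]
Take $y=M\log L/L$ with a large constant $M$. By \eqref{eq:arc}, with $x'$ slightly larger than $x$, the integral is $O(L^{-s-1})$. The terms with $|j|>\sqrt L$ also contribute $O(L^{-s-1})$, because $g$ decreases rapidly and $e^{-yj}\le L^K$ for $j>-k_n$. Uniformly for $|j|\le\sqrt L$ we have $e^{-yj}\to1$ and, by \eqref{eq:asigma}, $ap_\sigma(k_n+j)/p_s(k_n)\to1$. Dividing by $p_s(k_n)$, we obtain
\begin{equation}\label{eq:filter}
\sum_{|j|\le\sqrt L}g_je^{-yj}\,\frac{q_n(k_n+j)}{p_s(k_n)}\longrightarrow\sum_jg_j.
\end{equation}

Choosing $g\ge0$ with $g_0>0$ shows that $q_n(k_n)/p_s(k_n)$ is bounded. This applies along every subsequence and to every choice of $k_n$ as above. Hence $\max_{L/2\le k\le x'L}q_n(k)/p_s(k)$ is bounded for each $x'$. For $x>1$ and any $g\in\cS(\nu(x))$, dominated convergence in \eqref{eq:filter} now shows that every limit point of the profiles satisfies \eqref{eq:gap}. Such a limit point is also bounded and nonnegative.
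\end{proof}

\subsection{Undetectable alternatives}\label{subsec:lower}
We next show that \eqref{eq:arc} is sharp. An oscillation outside the region it covers can be corrected by a negligible amount so that its generating function becomes smaller than $n^{-1/2}$ on $[0,1]$.

\begin{lemma}\label{lem:packet}
Let $\theta_0\in(0,2\pi)$, $\lambda>1$, and let $N\ge2$ be an integer. Let $\phi\in C_c^\infty(0,\infty)$ be such that $x\sin(\theta_0/2)>\lambda$ on its support. Then there are complex sequences $e_L$ on $\N$ with $e_L(1)=0$ such that, as $L\to\infty$,
\[
\sup_kk^N\big|e_L(k)-\phi(k/L)e^{-\ii k\theta_0}\big|\to0,\qquad
|G_{e_L}(t)|\le KL\,t^2(1-t)e^{-\pi\lambda L}\quad(0\le t\le1).
\]
\end{lemma}

\begin{proof}
With principal powers and $u^2=z$, put
\[
B(z)=e^{-\pi\lambda L}\Big[\Big(\frac{1+u}{1-u}\Big)^{2\ii\lambda L}+\Big(\frac{1+u}{1-u}\Big)^{-2\ii\lambda L}\Big].
\]
The bracket is even in $u$. So $B$ is analytic and bounded in the unit disc, and continuous on the closed disc except at $1$. On $[0,1)$ we have $|B|\le2e^{-\pi\lambda L}$. For $u=e^{\ii\theta/2}$, $0<\theta<2\pi$, we have $(1+u)/(1-u)=\ii\cot(\theta/4)$. Hence
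\[
B(e^{\ii\theta})=e^{\ii L\psi(\theta)}+e^{-2\pi\lambda L}e^{-\ii L\psi(\theta)},\qquad
\psi(\theta)=2\lambda\log\tan\frac\theta4,\qquad\psi'(\theta)=\frac\lambda{\sin(\theta/2)}.
\]

Choose $\chi\in C_c^\infty(0,2\pi)$, equal to $1$ near $\theta_0$, such that $x-\psi'(\theta)\ge c$ for all $x\in\operatorname{supp}\phi$ and $\theta\in\operatorname{supp}\chi$. Let
\[
D(z)=\sum_k\phi(k/L)e^{-\ii k\theta_0}z^k,\qquad R(z)=z^2(1-z)^{N+1},
\]
and define the smooth function $F=\chi De^{-\ii L\psi}/R$ on the circle. Its $j$-th Fourier coefficient is
\[
\frac1{2\pi}\sum_k\phi(k/L)e^{-\ii k\theta_0}\int_0^{2\pi}\frac{\chi(\theta)}{R(e^{\ii\theta})}\,e^{\ii[(k-j)\theta-L\psi(\theta)]}\dd\theta.
\]
For $j<0$ the phase has derivative at least $cL+|j|$, and its higher derivatives are $O(L)$. Repeated integration by parts bounds the coefficient by $K_M(L+|j|)^{-M}$ for every $M$. Write $F=F_++F_-$, where $F_-$ collects the negative frequencies. Then $\|F_-\|_{C^N}=O(L^{-M})$ for every $M$. The part $F_+$ extends analytically to the disc, where $|F_+|\le KL$.

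Let $e_L$ be the sequence of Taylor coefficients of $E=RBF_+$. The function $E$ is continuous on the closed disc, vanishes to second order at $0$, and satisfies the stated bound on $[0,1]$. On the circle,
\[
E-D=-(1-\chi)D+e^{-2\pi\lambda L}e^{-2\ii L\psi}\chi D-RBF_-.
\]
Each term on the right tends to zero in $C^N$. For the first, summation by parts shows that $D$ and its derivatives are $O(L^{-M})$ away from $\theta_0$. The second is exponentially small. For the third, the $l$-th derivative of $RB$ is $O(L^l|1-e^{\ii\theta}|^{N+1-l})$ for $l\le N$, so $RB\in C^N$ with norm $O(L^N)$. Thus $\|E-D\|_{C^N}\to0$, which gives the estimate for the coefficients.
\end{proof}

\begin{proposition}\label{prop:blind}
Let $\rho^{(i)}\in\cG(\nu_i)$ be finitely many periodic sequences. Let $\phi_i$ be smooth functions with $0\le\phi_i<1$ and disjoint compact supports, where $\operatorname{supp}\phi_i\subset(1/\sin\pi\nu_i,\infty)$. Then there are pmfs $q_n$ with $q_n(1)=p_s(1)$ and $\Pi_n(q_n)\to\alpha$ such that, uniformly in $k$,
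\begin{equation}\label{eq:shape}
\frac{q_n(k)}{p_s(k)}=1+\sum_i\phi_i(k/L)\big(\rho^{(i)}_k-1\big)+o(L^{-s}).
\end{equation}
\end{proposition}

\begin{proof}
By \eqref{eq:per}, $\rho^{(i)}_k-1$ is a finite combination of exponentials $e^{-\ii k\theta_0}$ with $\sin(\theta_0/2)\ge\sin\pi\nu_i$. Apply Lemma~\ref{lem:packet} to each of them, with $\phi(x)=x^{-s}\phi_i(x)$, an integer $N>s$ and a common $\lambda>1$. Form the same combination of the resulting sequences, sum over $i$, take real parts and multiply by $L^{-s}/\zeta(s)$. This gives a real sequence $d_n$ with $d_n(1)=0$,
\begin{equation}\label{eq:dn}
d_n(k)=p_s(k)\sum_i\phi_i(k/L)\big(\rho_k^{(i)}-1\big)+o(L^{-s})k^{-N},\qquad
|G_{d_n}(t)|\le\varepsilon_nt^2(1-t),
\end{equation}
where $\varepsilon_n=KLe^{-\pi\lambda L}=o(n^{-1/2})$. In particular $\sum_kd_n(k)=0$. The sequence $q_n=p_s+d_n$ satisfies \eqref{eq:shape}. It is a pmf, because the main term in \eqref{eq:shape} is at least $1-\max_i\|\phi_i\|_\infty>0$.

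Since $(1+1/k)^s=\sum_l\binom sl\E W_l^{k-1}$ and $d_n(1)=0$, we have
\[
J_{s,q_n}(t)=J_{s,d_n}(t)=t\sum_{l\ge0}\binom sl\E\Big[\frac{G_{d_n}(tW_l)}{(tW_l)^2}\Big]-G_{d_n}(t)=O(\varepsilon_n)
\]
uniformly on $(0,1]$. By \eqref{eq:frullani}, also $\sum_kd_n(k)\log k=O(\varepsilon_n)$. Thus the map
\[
V(k)=\big(h_s(k,\cdot),\ \log k-\ell(s)\big)\in L^2_w\times\R
\]
has mean zero under $p_s$ and mean $o(n^{-1/2})$ under $q_n$.

Let $(X_i,X_i')$ be independent maximal couplings of $q_n$ and $p_s$. Then
\[
\E\Big\|\frac1{\sqrt n}\sum_{i=1}^n\big(V(X_i)-V(X_i')\big)\Big\|^2\le o(1)+2\sum_k|d_n(k)|\,\|V(k)\|^2\longrightarrow0
\]
by dominated convergence, since $|d_n|\le Kp_s$ and $d_n\to0$ pointwise. Use primes for quantities computed from the second sample. The second coordinate of $V$ shows that $\sqrt n(\widehat s_n-\widehat s_n')\to0$ in probability, and $\sqrt n(\widehat s_n'-s)$ is tight. By Taylor's formula,
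\[
Z_n(\cdot;\widehat s_n)=Z_n(\cdot;s)+\sqrt n(\widehat s_n-s)\,\frac1n\sum_{i=1}^n\partial_sh_s(X_i,\cdot)+o_{\mathbb P}(1)
\]
in $L^2_w$, and likewise for the second sample. The derivative is bounded, and the proportion of indices with $X_i\ne X_i'$ tends to zero in probability. Hence $T_n-T_n'\to0$ in probability, so $T_n$ has the null limit distribution. By \eqref{eq:quantile}, $c_n(\widehat s_n)\to c_\infty$ in probability, and $\Pi_n(q_n)\to\alpha$ follows.
\end{proof}

\begin{proof}[Proof of the second half of Theorem~\ref{thm:local}(b) and of (c)]
Let $\rho\in\cP(\nu(x))$, so that $\rho\in\cG(\nu')$ for some $\nu'$ with $x>1/\sin\pi\nu'$. Apply Proposition~\ref{prop:blind} to each of the finitely many translates of $\rho$, with a function $\phi$ equal to $1-\varepsilon$ near $x$. For each $n$, select the pmf that belongs to the translate $k\mapsto\rho_{k-k_n}$. The profiles then converge to $\varepsilon+(1-\varepsilon)\rho$, and the power tends to $\alpha$.

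By a diagonal argument, the set of limits attainable with power tending to $\alpha$ is closed in the metrizable space $\R^\Z$. Lemma~\ref{lem:turan} shows that it contains $\cG(\nu(x))$. Part (c) follows from (b), Lemma~\ref{lem:turan} and the example $\rho_j=1-(-1)^j$.
\end{proof}

\begin{remark}
Proposition~\ref{prop:blind} does not use the lower bound on $w$, and its alternatives do not depend on $w$. So no fixed positive integrable weight improves the constants in Theorems~\ref{thm:local} and~\ref{thm:radius}.
\end{remark}

\subsection{The separation radius}

\begin{proof}[Proof of Theorem~\ref{thm:radius}]
Put $x_m=1/\sin(\pi/m)$ for $m\ge2$, and $m(x)=\lfloor1/\nu(x)\rfloor$ for $x>1$. Then $m(x)\ge m$ if and only if $x\ge x_m$, so
\begin{equation}\label{eq:kappa}
\int_1^\infty\Big(1-\frac1{m(x)}\Big)x^{-s}\dd x=\sum_{m\ge2}\Big(\frac1{m-1}-\frac1m\Big)\frac{x_m^{1-s}}{s-1}=\frac{\kappa(s)}{s-1}.
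\end{equation}

For the upper bound let $q_n\in\cB_n$ and $u_n(k)=(1-q_n(k)/p_s(k))_+\in[0,1]$. Then $\dtv(q_n,p_s)=\sum_kp_s(k)u_n(k)$. By Theorem~\ref{thm:local}(a), the terms with $k\le L/2$ contribute $O(n^{-c})$. For each fixed $Q$, comparing the remaining sum with an integral gives
\[
\zeta(s)L^{s-1}\dtv(q_n,p_s)=\int_{1/2}^\infty f_{n,Q}(x)\,x^{-s}\dd x+o(1),\qquad
f_{n,Q}(x)=\frac1Q\sum_{j=1}^Qu_n(\lfloor xL\rfloor+j).
\]
For $x<1$ we have $f_{n,Q}(x)\to0$. For $x>1$ we have $\nu(x)>1/(m(x)+1)$, so Theorem~\ref{thm:local}(b) and Lemma~\ref{lem:square} give
\[
\limsup_{Q\to\infty}\ \limsup_{n\to\infty}f_{n,Q}(x)\le1-\frac1{m(x)}.
\]
Since $0\le f_{n,Q}\le1$, we may apply the reverse Fatou lemma first in $n$ and then in $Q$. By \eqref{eq:kappa},
\[
\limsup_{n\to\infty}\zeta(s)L^{s-1}\dtv(q_n,p_s)\le\frac{\kappa(s)}{s-1}.
\]

For the lower bound apply Proposition~\ref{prop:blind} to the combs $\rho^{(m)}_k=m\mathbf 1\{m\mid k\}$, $2\le m\le M$, with $\phi_m$ supported in $(x_m,x_{m+1})$. The resulting pmfs $q_n=p_s+d_n$ eventually lie in $\cB_n$, and by \eqref{eq:shape},
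\[
\frac{\zeta(s)L^{s-1}}2\sum_{k>L}|d_n(k)|\longrightarrow\sum_{m=2}^M\Big(1-\frac1m\Big)\int\phi_m(x)x^{-s}\dd x.
\]
The limit can be made arbitrarily close to \eqref{eq:kappa}.

It remains to see that no other Zeta law is closer to $q_n$. Since $d_n(1)=0$,
\[
2\dtv(q_n,p_\sigma)\ge|p_s(1)-p_\sigma(1)|+\sum_{k>L}|d_n(k)|-\sum_{k>L}|p_s(k)-p_\sigma(k)|.
\]
For $\sigma$ in a compact neighbourhood of $s$ in $(1,\infty)$, the first term is at least $c|\sigma-s|$ and the last sum is $o(1)|\sigma-s|$. Outside that neighbourhood, $\dtv(q_n,p_\sigma)\ge|p_s(1)-p_\sigma(1)|\ge c$. Hence $\inf_\sigma\dtv(q_n,p_\sigma)\ge\frac12\sum_{k>L}|d_n(k)|$ for large $n$.
\end{proof}

Once the Stein operator has been inverted, the argument uses only the regular variation of $p_s$. This gives a result about generating functions that does not refer to the test.

\begin{corollary}\label{cor:pgf}
Let $p$ be a strictly positive pmf on $\N$ that is regularly varying with index $-s$, where $s>1$. Then, as $\delta\downarrow0$,
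\[
\sup\Big\{\dtv(q,p):\ q\text{ a pmf on }\N,\ \max_{0\le t\le1}|G_q(t)-G_p(t)|\le\delta\Big\}\ \sim\ \kappa(s)\sum_{k>\pi^{-1}\log(1/\delta)}p(k).
\]
\end{corollary}

\begin{proof}
Put $L=\pi^{-1}\log(1/\delta)$ and $p_L=p(\lfloor L\rfloor)$. By regular variation, $p(k)=k^{-s+o(1)}$, and $p(\lfloor xL\rfloor)/p_L\to x^{-s}$ locally uniformly in $x>0$. By Karamata's theorem, $\sum_{k>xL}p(k)\sim Lp_Lx^{1-s}/(s-1)$.

The sequence $d=q-p$ satisfies \eqref{eq:small} with $b=0$ by assumption. Section~\ref{subsec:upper} applies with $p$ in place of both $ap_\sigma$ and $p_s$, because its errors $O(L^{-s-1})$ are $o(p_L)$. The upper bound follows as in Theorem~\ref{thm:radius}, with $Lp_L$ in place of $L^{1-s}/\zeta(s)$. Here we truncate the sum at $x'L$, bound the remainder by $\sum_{k>x'L}p(k)$, and let $x'\to\infty$.

For the lower bound, multiply the sequence in \eqref{eq:dn} by $\zeta(s)L^sp_L=L^{o(1)}$. The result $d$ has sum zero and satisfies $\max_{[0,1]}|G_d|=o(\delta)$ and
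\[
d(k)=(1+o(1))\,p(k)\sum_i\phi_i(k/L)\big(\rho^{(i)}_k-1\big)+o(p_L)k^{-N}.
\]
Since $k^{-N}\le Kp(k)$, the sequence $p+d$ is a pmf. The same choice of combs completes the proof.
\end{proof}

\section{Comments and Outlook}\label{sec:out}
The logarithmic resolution is caused by the restriction of $t$ to $[0,1]$, and the birth--death generator is not responsible for it. To see this, keep the generator and move $t$ to the unit circle. With $J_k$ the coefficients of $J_{\widehat s_n,\widehat p}$, consider the bootstrap test based on
\[
T_n^\circ=n\int_0^1\big|J_{\widehat s_n,\widehat p}(e^{2\pi\ii\xi})\big|^2\dd\xi=n\sum_{k\ge1}J_k^2.
\]
Its feature map is bounded in $\ell^2$, as is its derivative in $\sigma$, so the proof of Lemma~\ref{lem:crit} applies. Suppose that $q(1)=p_s(1)$ and that this test has power at most $\gamma$ against $q$. The accepted sample chosen in the proof of Proposition~\ref{prop:pgf} then has $\sum_kJ_k^2\le K/n$. By the Cauchy--Schwarz inequality, \eqref{eq:L2} holds with $\beta=0$, and hence so does \eqref{eq:asigma}. Moreover, \eqref{eq:emp} and \eqref{eq:invert} give $|q(j)-ap_\sigma(j)|\le K\sqrt{j/n}$. Therefore
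\[
\dtv(q,p_s)\le\sum_{j\le n^{1/6}}|q(j)-p_s(j)|+\sum_{j>n^{1/6}}p_s(j)=O(n^{-c}).
\]
We have not tried to optimize this exponent.

All our statements are asymptotic, and $L$ grows slowly: it is about $2.2$ at $n=10^6$. They should not be read as numerical predictions at the sample sizes used in simulation studies. Such predictions would require the lower order terms, where $s$ and $w$ should enter, and a description of the transition at $x=1$, which Theorem~\ref{thm:local} leaves open. It would also be interesting to find the corresponding constants for the tests of \citet{M:2009} and \citet{BEK:2026}.

\end{document}
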